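# The Capture Range of Kernel Density Correlation under Worst-Case Occlusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A registration score should tolerate occlusion, and it should guide a local optimizer from a distant starting point. We determine how far these aims are compatible for translations of a periodic image in which an adversary replaces a fraction $\varepsilon$ of the pixels. On large random textures, as $\varepsilon\to0$, we find the capture radius of the reweighted least squares algorithm for kernel density correlation (KDC), including its constant. The captured volume has order $1/(\varepsilon^2\ln(1/\varepsilon))$.

With $q$ equiprobable gray levels, every score that is a sum over target pixels and has a non-degenerate peak captures only $O(q/\varepsilon^2)$ shifts of a search window by hill climbing. For small $\varepsilon$, a thresholded KDC attains this order. A spectral version of the upper bound holds for every template. For one-dimensional random textures we find the exact occlusion threshold for a monotone basin of any given width. Finally, on equiprobable textures, a deterministic algorithm that adaptively measures pixel sums to finite precision needs $\Theta(\varepsilon^2M/q)$ of them to choose among $M$ shifts, provided $\varepsilon\le1/40$ and $M/\ln M\ge q/\varepsilon^2$.

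## 1. Introduction

Direct image registration slides a template over a target image and climbs a similarity score. It can fail because the starting point is too far from the correct alignment, or because part of the object is occluded. The KDC score of Singh, Arora and Ahuja [1], like the kernel correlation of [2], addresses both difficulties by comparing kernel density estimates. Its intensity kernel limits the influence of an outlying pixel. Its spatial kernel lets an iteratively reweighted least squares (IRLS) algorithm find the alignment from a distance. We ask how wide the basin can be made before the tolerance to occlusion is lost.

Earlier work falls into two classes. The first widens the basin by smoothing [3, 4, 5]. The closest analysis is by Vural and Frossard [6], who treat the sum of squared differences. They show that the area of its noise-free basin grows at least quadratically with the filter size, and they give error bounds under additive noise that also grow with the filter size.

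The second class searches globally. Korman, Milam and Soatto [7] obtain guarantees under occlusion by randomized hashing. Raman and Varshney [8] analyze the maximization of mutual information on random textures under random noise. We know of no earlier result that limits the basins of a whole class of scores in terms of the occlusion they tolerate.

We make three contributions, all for translations and worst-case occlusion. Firstly, we determine the asymptotic capture radius of KDC on large random textures. Secondly, we prove an inverse-square law for all additive scores with a non-degenerate peak. It shows that KDC is within a logarithm of the best such score, and thresholding the template's density estimate removes the logarithm. Finally, we prove a matching limit for deterministic adaptive search with finite-precision measurements. This covers every deterministic bandwidth schedule and restart strategy for KDC.

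Several ingredients are borrowed. Square-root signal loss under superposition is familiar from distributed memories [9], and our thresholded score uses Scheffé sets [10]. Answering every query with a null value is the standard argument for statistical queries [11]. Here, however, all answers must be explained by one occluded image, and the measurement error may be far smaller than $\varepsilon$. A separating hyperplane reduces many queries to one, as in [12], and we count sign patterns as in [13].

Section 2 describes the model. Section 3 treats KDC, and Section 4 treats general additive scores. Section 5.1 gives the exact one-dimensional threshold, and Section 5.2 gives the cost of search.

## 2. Registration using Additive Scores

Images are arrays on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $N=L^d$ pixels and $q\ge2$ gray levels. The template is $X$, and its translate by $s$ is $X^s_j=X_{j-s}$. A *search window* $B$ is a set of $M\ge2$ integer shifts.

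A *random texture* has independent pixels with a law $p$ whose smallest entry $p_{\min}$ is positive. It is *uniform* if $p_a=1/q$ for all $a$. "With high probability" (w.h.p.) refers to $X$, as $N\to\infty$ with all other parameters fixed.

**Definition 2.1 (Occlusion).** For $0<\varepsilon<1$, an $\varepsilon$-occlusion of $X^s$ is any image $Y$ that differs from $X^s$ in at most $\varepsilon N$ pixels. The positions and new values may depend on $X$, $s$ and the registration method.

**Definition 2.2 (Statistic, additive score).** A *statistic* is a function $\psi(Y)=\sum_j\psi(j,Y_j)$. The most that one pixel can change it is
$$\|\psi\|=\max_{j,a,b}|\psi(j,a)-\psi(j,b)|.$$
An *additive score* is a function $S(t;Y)=\sum_j\phi(j-t,Y_j)$ of $t\in\Lambda$. Both $\psi$ and $\phi$ may depend arbitrarily on $X$.

Additive scores include correlation, squared differences, pixelwise M-estimators, and any smoothing of these in $t$. They also include the following score, restricted to integer $t$.

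**Definition 2.3 (KDC [1]).** Let $k(a,b)=e^{-(a-b)^2/\sigma_I^2}$ and $g(x)=e^{-|x|^2/2}$. Up to normalization, the KDC of a translation $t\in\mathbb R^d$ at spatial bandwidth $h$ is
$$S_h(t)=\sum_{v\in\mathbb Z^d}g\Big(\frac{v-t}{h}\Big)K(v),\qquad K(v)=\frac1N\sum_jk(X_{j-v},Y_j).\tag{1}$$

### 2.1. Statistical Analysis

The following lemma measures how well one statistic can recognize many shifts at once.

**Lemma 2.4.** *Let $\hat p$ be the normalized histogram of $V$ distinct pixels of a uniform random texture. Put $I(a)=\mathbf 1\{\hat p(a)>1/q\}$ and $T_V=\mathbb E\sum_a(\hat p(a)-1/q)_+$. Then*
$$\mathbb E\Big[I(X_y)-\frac1q\sum_aI(a)\Big]$$
*equals $T_V$ if $y$ is one of the $V$ pixels, and $0$ otherwise. Moreover, $T_V\ge\frac18\min(1,\sqrt{q/V})$.*

*Proof.* The first claim follows from exchangeability inside the set and independence outside it. Let $Z$ be a centered binomial variable with parameters $(V,1/q)$ and variance $v$. Since $\mathbb EZ^4\le v+3v^2$, Hölder's inequality gives $\mathbb E|Z|\ge v/\sqrt{1+3v}$. Hence
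$$T_V=\frac{q}{2V}\,\mathbb E|Z|\ge\frac1{4\sqrt{1+3V/q}}.\qquad\blacksquare$$

An occlusion can move an average of indicators by $\varepsilon$. This suggests that one statistic can serve about $q/\varepsilon^2$ shifts, which we make precise below.

## 3. Capture Range of the Variational Algorithm

For translations, the IRLS algorithm of [1] is the mean shift iteration
$$t\ \leftarrow\ t+h^2\,\nabla S_h(t)/S_h(t).\tag{2}$$
Convergence theorems for mean shift [14] show that the iterates settle, but do not say where.

Let $\xi,\xi'$ be independent gray levels with law $p$, and set
$$\Delta=1-\mathbb E\,k(\xi,\xi'),\qquad\sigma^2=\max_{a,b}\operatorname{Var}\big(k(\xi,a)-k(\xi,b)\big),\qquad\nu=1+\frac d2.$$
Both $\Delta$ and $\sigma$ are positive. Define $R_\varepsilon$ by
$$R_\varepsilon^{\,d}=\frac{\Delta^2}{\sigma^2}\cdot\frac{(\nu/e)^\nu}{\pi^{d/2}}\cdot\frac1{\varepsilon^2\ln(1/\varepsilon)}.\tag{3}$$

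**Theorem 3.1.** *Let $X$ be a random texture and fix $\delta\in(0,1)$. The following hold when $\varepsilon$ is small enough in terms of $\delta,d,p$ and $k$.*

*(a) There is a finite schedule of bandwidths, starting at $(1-\delta)R_\varepsilon/\sqrt\nu$ and decreasing by factors of $\sqrt\nu$, with this property. W.h.p., for every $\varepsilon$-occlusion of $X^s$ and every start within $(1-\delta)R_\varepsilon$ of $s$, running (2) long enough at each bandwidth ends within $1/4$ of $s$.*

*(b) For each fixed $h\ge1$, w.h.p. there are an $\varepsilon$-occlusion of $X^s$ and a start within $(1+\delta)R_\varepsilon$ of $s$ from which (2) never comes within $R_\varepsilon$ of $s$.*

*Proof.* See the Appendix.

In the plane, the captured disc therefore has asymptotic area
$$\frac4{e^2}\cdot\frac{(\Delta/\sigma)^2}{\varepsilon^2\ln(1/\varepsilon)}.$$
The trap in (b) also stops hill climbing on the lattice. Its occluder is scattered, but the proof shows that an occluder confined to one prescribed cube of relative volume $\varepsilon$ still creates a trap at distance $O(\varepsilon^{-2/d})$.

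## 4. Limits of Additive Scores

A *soft image* $\pi$ assigns to each pixel a distribution $\pi_j$ on the gray levels. Statistics extend linearly to soft images. The distance of $\pi$ from an image $Y$ is $\sum_j(1-\pi_j(Y_j))$.

The *blank image*, written $p$, has distribution $p$ at every pixel. A shift $s$ is *$\varepsilon$-hidden* from statistics $\psi_1,\dots,\psi_m$ if some soft image $\pi$ within distance $\varepsilon N$ of $X^s$ satisfies $\psi_l(\pi)=\psi_l(p)$ for all $l$.

For a deterministic template, we take $p$ to be its histogram and assume that every level occurs. Let $\lambda_B$ be the largest eigenvalue of the autocorrelation matrix
$$\Big(\tfrac1N\#\{j:X^s_j=X^{s'}_j\}-\sum_ap_a^2\Big)_{s,s'\in B}.$$

**Theorem 4.1.** *(a) For every template and any $m$ statistics, all but at most $C_m\lambda_B/(p_{\min}^2\varepsilon^2)$ shifts of $B$ are $\varepsilon$-hidden. Here $C_m$ depends only on $m$.*

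*(b) There is an absolute constant $C$ such that a random texture with $N\ge CM^3\ln M$ has the following property, with probability at least $1-e^{-\varepsilon^2N/16}$. For every $m$ and all choices of $m$ statistics, all but at most $Cmq/\varepsilon^2$ shifts of $B$ are $\varepsilon$-hidden.*

*Proof.* See the Appendix.

*Hill climbing* starts at $t=0$ and moves to a lattice neighbor of higher score as long as one exists. A score *captures* $s$ if hill climbing ends at $s$ for every $\varepsilon$-occlusion of $X^s$.

For the $2d$ lattice neighbors $v$ of $0$, put $\psi_v(Y)=S(v;Y)-S(0;Y)$. We call the score *peaked* if
$$\psi_v(X)<-(4d+2)\|\psi_v\|/\varepsilon\quad\text{for each }v.$$
This is our non-degeneracy condition. It asks that the unoccluded peak exceed its neighbors by a number of pixels' worth of score that does not grow with $N$.

To attain the resulting bound, we threshold the template's density estimate. Let $Q=\{0,\dots,n-1\}^d$. Let $I(i,a)=1$ if level $a$ occurs more than $n^d/q$ times in the template window $i+Q$, and $I(i,a)=0$ otherwise. The *thresholded KDC* is
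$$S(t;Y)=\sum_j\sum_{u\in Q}I(j-t-u,Y_j).\tag{4}$$
It is proportional to the mass that the target's box-kernel density estimate puts on the set where the template's estimate is above average.

**Theorem 4.2.** *(a) For every template, a peaked additive score captures at most $1+C_d\lambda_B/(p_{\min}^2\varepsilon^2)$ shifts of $B$.*

*(b) For a random texture, w.h.p. every peaked additive score captures at most $Cdq/\varepsilon^2$ shifts of $B$, with $C$ absolute.*

*(c) For a uniform random texture and $\varepsilon\le\varepsilon_0(d)$, there is an $n$ for which (4) is w.h.p. peaked and captures a cube of at least $c_dq/\varepsilon^2$ shifts centered at $0$.*

*Proof.* See the Appendix.

Part (a) requires neither randomness nor a large image. It says that a score can capture a whole window only if the leading eigenvalue per shift, $\lambda_B/M$, is at least of order $p_{\min}^2\varepsilon^2$.

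## 5. Applications

### 5.1. Stereo Registration

Let $d=1$, as for a rectified scanline with constant disparity, or for the experiment in [1, Section 2.1]. Say that a score has *monotone range $R$* if, for every $s$ and every $\varepsilon$-occlusion of $X^s$, it increases strictly on $[s-R,s]$ and decreases strictly on $[s,s+R]$.

Let $P,P'$ be the normalized histograms of two independent samples of size $R$ from $p$, and define
$$\varepsilon^*(R)=\frac14\,\mathbb E\sum_a|P(a)-P'(a)|.$$

**Theorem 5.1.** *Let $X$ be a one-dimensional random texture and $R\ge1$ an integer. If $\varepsilon<\varepsilon^*(R)$, then w.h.p. some additive score has monotone range $R$. If $\varepsilon>\varepsilon^*(R)$, then w.h.p. none does.*

*Proof.* See the Appendix.

By the central limit theorem, the best monotone range as $\varepsilon\to0$ is asymptotic to
$$\frac1{4\pi\varepsilon^2}\Big(\sum_a\sqrt{p_a(1-p_a)}\Big)^2.$$
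For a uniform texture this equals $(q-1)/(4\pi\varepsilon^2)$.

### 5.2. Object Tracking

A tracker that loses its object can change bandwidths, restart, or combine several scores. We model this by an algorithm that knows $X$ and $B$, and chooses statistics $\psi$ one at a time in the light of earlier answers. Each answer is within $\tau N\|\psi\|$ of $\psi(Y)$, where $\tau$ is the precision. The algorithm must return $s$ for every $s\in B$, every $\varepsilon$-occlusion of $X^s$, and all admissible answers.

A KDC value costs one statistic, and a step of (2) costs $d+1$. A mutual information value can be computed from the $q^2$ statistics of the joint histogram.

**Theorem 5.2.** *Let $X$ be a uniform random texture and $0<\tau\le\varepsilon\le1/40$. W.h.p., the least worst-case number $m^*$ of statistics used by a deterministic algorithm satisfies*
$$c\,\frac{\varepsilon^2(M-1)}q\ \le\ m^*\ \le\ C\,\frac{\varepsilon^2M}q+\log_2M+2,$$
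*where $c,C>0$ are absolute. The lower bound holds even for $\tau=M/N$.*

*Proof.* See the Appendix.

For fixed $\varepsilon$ and $q$, no deterministic coarse-to-fine strategy built on such measurements improves on exhaustive search by more than a constant factor.

## 6. Conclusions

For translations of large random textures, tolerance to worst-case occlusion limits the basin of a peaked additive score to a volume of order $\varepsilon^{-2}$. KDC falls short of this by a logarithm, and on uniform textures thresholding closes the gap. The bounds do not cover features formed from several target pixels, or algorithms such as [7] whose random choices are hidden from the occluder. We have not treated non-rigid motion.

## Appendix

### Proof of Theorem 3.1

Take $s=0$. Constants may depend on $d,p,k,\delta$, and $\eta>0$ is chosen small in terms of these. Put $k^\circ(x,a)=k(x,a)-\mathbb E\,k(\xi,a)$, and define $K^\circ$ as in (1) with $k^\circ$ in place of $k$. Then
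$$S_h(t)=c_Y\Theta_h(t)+\sum_vg\Big(\frac{v-t}h\Big)K^\circ(v),\qquad\Theta_h(t)=\sum_vg\Big(\frac{v-t}h\Big),\tag{5}$$
where $c_Y\in(0,1]$ does not depend on $t$. Poisson summation gives
$$\Theta_h(t)=(2\pi h^2)^{d/2}\sum_{y\in\mathbb Z^d}e^{-2\pi^2h^2|y|^2}\cos(2\pi y\cdot t).$$
So $\Theta_h$ is largest at integer points, and $h|\nabla\Theta_h|=O(h^{d+1}e^{-2\pi^2h^2})$ for $h\ge1$.

For $Y=X$, we have $K^\circ(v)\to\Delta\,\mathbf 1\{v=0\}$. This limit and those below follow from the law of large numbers after truncating Gaussian tails. The averages involved are uniformly Lipschitz in $t$ and in the direction of differentiation, so convergence is uniform on compact sets.

We use (3) in the form
$$\sigma\varepsilon\sqrt{\ln(1/\varepsilon)}\;\pi^{d/4}=\Delta(\nu/e)^{\nu/2}R_\varepsilon^{-d/2}.\tag{6}$$

**Part (a).** Let $h_0=(1-\delta)R_\varepsilon/\sqrt\nu$. Use all the bandwidths $h=h_0\nu^{-l/2}$, $l=0,1,\dots$, that are at least a large constant $h_*$.

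*The effect of occlusion.* For a unit vector $\omega$, let $w(v)=h\,\partial_\omega g((v-t)/h)$, the derivative being in $t$. Then $|w|\le1$. Comparing with an integral shows that, for small $\varepsilon$ and all bandwidths used,
$$\sum_vw(v)^2\le V:=\tfrac12(1+\eta)(\pi h_0^2)^{d/2}.$$
Changing pixel $j$ from $b$ to $a$ changes $h\partial_\omega$ of the second term in (5) by $U_j^{ab}/N$, where
$$U_j^{ab}=\sum_vw(v)\big(k^\circ(X_{j-v},a)-k^\circ(X_{j-v},b)\big).$$
Set $z=(1+\eta)\sigma\sqrt{2V\ln(1/\varepsilon)}$. For every $\varepsilon$-occlusion, the total change is at most
$$\varepsilon z+\frac1N\sum_j\sum_{a,b}(U_j^{ab}-z)_+.$$
On the infinite lattice, Bernstein's inequality gives
$$\mathbb P(U_j^{ab}>x)\le\exp\Big(-\frac{x^2}{2\sigma^2V+4x/3}\Big).$$
Since $z/V\to0$ as $\varepsilon\to0$, this is at most $\varepsilon^{(1+\eta)x/z}$ for $x\ge z$. Hence $\mathbb E(U_j^{ab}-z)_+=o(\varepsilon z)$.

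Put $F(\rho)=\Delta\rho e^{-\rho^2/2}$. By (6),
$$\varepsilon z=(1+O(\eta))(1-\delta)^{d/2}F(\sqrt\nu).$$
Write $u=t/h$. For small $\eta$ and large $h_*$, it follows that w.h.p., for all occlusions and all $|u|\le\sqrt\nu$,
$$h\nabla S_h=-\Delta u\,e^{-|u|^2/2}+\zeta,\qquad|\zeta|\le\beta,\tag{7}$$
with a constant $\beta<F(\sqrt\nu)$. In particular, $F>\beta$ on $[1,\sqrt\nu]$.

At the last bandwidth, $h<\sqrt\nu\,h_*$, so the occlusion contributes only $O(\varepsilon h_*^d)$. The term $h|\nabla\Theta_h|$ is much smaller than $1/h$. There we may therefore choose $\beta$ with $F>\beta$ on $[1/(4h),\sqrt\nu]$.

*The iteration.* Step (2) reads $u'=u+\gamma h\nabla S_h$, with $\gamma=1/S_h(t)$. For large $h_*$ we have $1/\Theta_h(0)\le\gamma\le1$. Since $\Delta<1$, (7) gives
$$|u'|\le|u|-\gamma\big(F(|u|)-\beta\big).$$
For each $\gamma$, the right side is non-decreasing in $|u|$, because $F'\le\Delta$.

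Suppose $F>\beta$ on $[\rho_1,\sqrt\nu]$. Then the ball $|u|\le\rho_1$ is invariant, and outside it $|u|$ falls by at least a fixed amount per step. Taking $\rho_1=1$, each stage shrinks the error from $\sqrt\nu\,h$ to $h$, as the next stage requires. At the last stage we take $\rho_1=1/(4h)$.

**Part (b).** Put
$$r=\lceil(1+\delta/2)R_\varepsilon\rceil,\qquad n=\lceil\eta\min(h,R_\varepsilon)\rceil,\qquad t_0=(r+n,0,\dots,0).$$
Then $|t_0|\le(1+\delta)R_\varepsilon$. Let $v^*$ be the reflection of $v$ in the hyperplane $H=\{t:t_1=r\}$.

*The occluder.* Let $a,b$ attain the maximum defining $\sigma$, and put $f(x)=k^\circ(x,a)-k^\circ(x,b)$. Choose a large finite set $\mathcal V\subset\mathbb Z^d$ that is invariant under the reflection and omits $0$ and $0^*$. Define
$$w(v)=g\Big(\frac{v-t_0}h\Big)-g\Big(\frac{v-t_0^*}h\Big),\qquad W_j=\sum_{v\in\mathcal V}w(v)f(X_{j-v}).$$
Since $w(v^*)=-w(v)$, the variable $W_j$ is symmetric. It is independent of $X_j$.

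Suppose that $z>0$ satisfies $\mathbb P(W_j>z)\ge\varepsilon/p_{\min}$. Replace $b$ by $a$ at pixels with $W_j>z$, and $a$ by $b$ at pixels with $W_j<-z$. Thin both kinds of replacement independently so that each has probability $\varepsilon'/2$, where $\varepsilon'=(1-\eta)\varepsilon$. W.h.p. the result is an $\varepsilon$-occlusion.

Now $K^\circ(0)$ tends to $\Delta'=\Delta-\varepsilon'(1-k(a,b))\in(0,\Delta]$. For $v\ne0$, $K^\circ(v)$ tends to
$$G(v)=\frac{\varepsilon'}2\Big(\mathbb E[f(X_{j-v})\mid W_j>z]-\mathbb E[f(X_{j-v})\mid W_j<-z]\Big).$$
This vanishes outside $\mathcal V$, and $G(v^*)=-G(v)$ on $\mathcal V$. So the second term in (5) tends to $\Delta'g(t/h)+\Gamma(t)$, where
$$\Gamma(t)=\sum_{v\in\mathcal V}G(v)\,g\Big(\frac{v-t}h\Big).$$
The function $\Gamma$ vanishes on $H$ and at infinity, and
$$\Gamma(t_0)=\frac12\sum_{v\in\mathcal V}G(v)w(v)=\frac{\varepsilon'}2\,\mathbb E[W_j\mid W_j>z]\ge\frac{\varepsilon'z}2.$$

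*The trap.* It suffices to find $z$ with
$$\frac{\varepsilon'z}2>\Delta\Big(e^{-r^2/2h^2}-e^{-(r+n)^2/2h^2}\Big).\tag{8}$$
Indeed, $\Theta_h$ is largest at the integer point $t_0$. So (8) implies that, for a large fixed $D$, w.h.p. $S_h<S_h(t_0)$ on the whole boundary of $\{t_1>r,\ |t|<D\}$.

Step (2) maximizes a concave quadratic minorant of $S_h$ that touches it at the current point [1, 14]. Hence $S_h\ge S_h(t_0)$ along every segment joining consecutive iterates. The iterates therefore cannot leave this region.

*The choice of $z$.* Expanding the square gives
$$\sum_{v\in\mathbb Z^d}w(v)^2=2\big(1-e^{-n^2/h^2}\big)\sum_ve^{-|v|^2/h^2},$$
and the last sum is at least $(\pi h^2)^{d/2}$. Also $|w|\le2n/h$. Write $\|w\|_2$ for the norm over $\mathcal V$.

First suppose $h\ge\varepsilon^{-1/d}$. Then $n/h\le2\eta$. For large $\mathcal V$,
$$\|w\|_2\ge(1-O(\eta))\sqrt2\,(\pi h^2)^{d/4}\,\frac nh,\qquad\frac{\max|w|}{\|w\|_2}=O(\sqrt\varepsilon).$$
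We use Kolmogorov's converse exponential inequality [15, Theorem 5.2.2]. Consider a sum of independent centered variables, with total variance $1$ and summands bounded by $\kappa$. It exceeds $x$ with probability at least $e^{-(1+\eta)x^2/2}$, provided $x$ is large enough and $x\kappa$ is small enough in terms of $\eta$.

Thus $z=(1-\eta)\sigma\|w\|_2\sqrt{2\ln(1/\varepsilon)}$ satisfies $\mathbb P(W_j>z)\ge\varepsilon^{1-\eta}\ge\varepsilon/p_{\min}$. By (6), the left side of (8) is at least
$$(1-O(\eta))\,\Delta(\nu/e)^{\nu/2}\,(h/R_\varepsilon)^{d/2}\,\frac nh.$$
Since $\rho^\nu e^{-\rho^2/2}\le(\nu/e)^{\nu/2}$, the mean value theorem bounds the right side of (8) by
$$\Delta(\nu/e)^{\nu/2}(h/r)^{d/2}\,\frac nh.$$
As $r\ge(1+\delta/2)R_\varepsilon$, (8) holds for small $\eta$.

Now suppose $1\le h<\varepsilon^{-1/d}$. Then $n/h\ge\eta$, and the omitted weights $w(0),w(0^*)$ tend to zero with $\varepsilon$. So $\|w\|_2$ is bounded below. Take $z=\sigma\|w\|_2/2$. By symmetry and the Paley–Zygmund inequality, $\mathbb P(W_j>z)$ is bounded below. The left side of (8) is then at least $c\varepsilon$, while the right side is at most $e^{-r^2/2h^2}=o(\varepsilon)$. ∎

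For the remark after the theorem, confine the replacements to the prescribed cube and take $z=\sigma\|w\|_2/2$ for every $h$. Both kinds can be given the same constant rate inside the cube. Then $\Gamma(t_0)\ge c\varepsilon\|w\|_2$, and the same estimates give a trap once $r^d\ge C/\varepsilon^2$.

### Proof of Theorem 4.1

Write $A_j(a)=(\psi_l(j,a))_{l\le m}\in\mathbb R^m$.

**Part (a).** Let $\ell=\lfloor\varepsilon N/5^m\rfloor$. If $\ell=0$, the claim is trivial, because $M\le N<5^m/\varepsilon$ and $\lambda_B\ge1-\sum_ap_a^2\ge p_{\min}$.

For $\theta\in\mathbb R^m$ put
$$f_j^\theta(a)=\Big\langle\theta,\ A_j(a)-\sum_bp_bA_j(b)\Big\rangle,\qquad o_j(\theta)=\sum_a|f^\theta_j(a)|.$$
Since $f_j^\theta$ has $p$-mean zero, $\min_af_j^\theta(a)\le-p_{\min}o_j(\theta)/2$.

The sum of the $\ell$ largest values $o_j(\theta)$ is a seminorm in $\theta$. Its null vectors correspond to constant statistics, so we may pass to the quotient and treat it as a norm. Take a $\frac12$-net of its unit sphere with at most $5^m$ points.

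Let $J$ be the union, over the net, of the $\ell$ pixels with largest $o_j$. Then $|J|\le\varepsilon N$. By the triangle inequality, $\sum_{j\in J}o_j(\theta)\ge\frac12$ for every unit $\theta$.

Put $y_s(\theta)=\sum_{j\notin J}f_j^\theta(X^s_j)$. For a net point $\theta$, we have $o_j(\theta)\le1/\ell$ outside $J$. The vectors $(\mathbf 1\{X_j^s=a\}-p_a)_{j,a}$, $s\in B$, have a Gram matrix with largest eigenvalue $N\lambda_B$. Therefore
$$\sum_{s\in B}y_s(\theta)^2\le\lambda_BN^2/\ell^2.$$
So all but $C_m\lambda_B/(p_{\min}^2\varepsilon^2)$ shifts have $|y_s|\le p_{\min}/8$ on the net. For these shifts, $|y_s|\le p_{\min}/4$ on the whole unit sphere.

Fix such a shift, and consider soft images $\pi$ that equal $X^s$ outside $J$. Their response vectors $(\psi_l(\pi)-\psi_l(p))_l$ form a compact convex set. Its least inner product with a unit $\theta$ is
$$y_s(\theta)+\sum_{j\in J}\min_af_j^\theta(a)\le0.$$
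No hyperplane strictly separates this set from $0$, so it contains $0$.

**Part (b).** Let $n=\lceil Cmq/\varepsilon^2\rceil$. We may assume $n\le M$. Suppose that $G\subseteq B$ consists of $n$ shifts that are not hidden.

*Step 1: one threshold test per shift.* Fix $s\in G$. At each pixel $j$, move mass $p_bz_{jb}$ from level $X_j^s$ to level $b$, where $0\le z_{jb}\le1$ and $\sum_{j,b}p_bz_{jb}\le\varepsilon N$. The responses, minus those of the blank image, are
$$\sum_{j,b}p_b(1-z_{jb})\big(A_j(X_j^s)-A_j(b)\big).$$
They form a compact convex set that omits $0$. Choose $\theta_s$ having positive inner product with all of them.

Put $D(j,b)=\langle\theta_s,A_j(X^s_j)-A_j(b)\rangle$, and let $\mu$ give mass $p_b/N$ to $(j,b)$. Choose $z$ to remove the largest positive values of $D$, up to $\mu$-mass $\varepsilon$. This gives
$$\int_0^\infty\Big[\big(\mu(D>y)-\varepsilon\big)_+-\mu(D<-y)\Big]\,dy>0.$$
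So $\mu(D>y)-\mu(D<-y)>\varepsilon$ for some $y>0$. Rescale $\theta_s$ to make $y=1$.

Let $\chi(x)=\mathbf 1\{x>1\}-\mathbf 1\{x<-1\}$. Averaging over $s\in G$, we obtain
$$\Phi_{G,\theta}(X):=\frac1N\sum_j\ \sup_{A\in(\mathbb R^m)^q}\ \frac1n\sum_{s\in G}\sum_bp_b\,\chi\big(\langle\theta_s,A(X_{j-s})-A(b)\rangle\big)>\varepsilon.\tag{9}$$
The statistics no longer appear. It remains to show that (9) is unlikely for all $m$, $G$ and $\theta$ at once.

*Step 2: fixed $G$ and $\theta$.* Let $\xi_s,\xi'_s$ be independent with law $p$, and let $r_s$ be independent random signs. Since $\chi$ is odd, swapping $\xi_s$ and $\xi_s'$ reverses the sign of the corresponding term. Together with Jensen's inequality, this gives
$$\mathbb E\,\Phi_{G,\theta}\le\mathbb E\sup_A\frac1n\sum_{s\in G}r_s\,\chi\big(\langle\theta_s,A(\xi_s)-A(\xi'_s)\rangle\big).$$
Given the $\xi_s$ and $\xi'_s$, each of the two indicators in $\chi$ ranges over half-spaces applied to $n$ fixed vectors in $\mathbb R^{mq}$. These classes have VC dimension at most $mq+1$.

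A class of VC dimension $v$ has Rademacher average at most $C'\sqrt{v/n}$, with $C'$ absolute [16, Section 8.3]. Hence $\mathbb E\,\Phi_{G,\theta}\le\varepsilon/2$ when $C$ is large.

One template pixel enters $n$ of the suprema in (9), and changes each by at most $2/n$. So it changes $\Phi_{G,\theta}$ by at most $2/N$. McDiarmid's inequality gives
$$\mathbb P(\Phi_{G,\theta}>\varepsilon)\le e^{-\varepsilon^2N/8}.$$

*Step 3: counting.* The function $\Phi_{G,\theta}$ depends on $\theta$ only through the set of sign vectors attained by the $nq^2$ affine forms
$$A\mapsto\langle\theta_s,A(a)-A(b)\rangle-1.$$
Form the coefficient matrix of these forms together with the constant form $1$. The signs of its minors determine its oriented matroid, and hence this set of sign vectors [17, Chapter 3].

Since $mq\le n\le M$, there are $M^{O(mq)}$ minors. Each is a polynomial of degree at most $mq+1$ in the $nm$ entries of $\theta$. By the Warren–Pollack–Roy bound [18], $\ell$ polynomials of degree at most $D$ in $v$ variables have at most $(C'D\ell)^v$ sign patterns.

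The number of distinct functions $\Phi_{G,\theta}$ is therefore $\exp(O(nm^2q\ln M))$. Since $mq\le\varepsilon^2n$, this is $\exp(O(\varepsilon^2M^3\ln M))$. The at most $M2^M$ choices of $m$ and $G$ are absorbed in this bound, because $\varepsilon^2M\ge1$. A union bound finishes the proof for $N\ge CM^3\ln M$. ∎

### Rounding a soft image

**Lemma A.1.** *If $\pi$ is within distance $\varepsilon N$ of $X^s$, then some $\varepsilon$-occlusion $Y$ of $X^s$ satisfies $|\psi_l(Y)-\psi_l(\pi)|\le(m+1)\|\psi_l\|$ for $l=1,\dots,m$.*

*Proof.* Take a vertex of the polytope of soft images having the same distance and the same $m$ statistics as $\pi$. It has at most $N+m+1$ nonzero coordinates. So at most $m+1$ of its pixels are not point masses. Reset those pixels to their values in $X^s$. ∎

### Proof of Theorem 4.2

**Parts (a) and (b).** By translation invariance, $\psi_v(p)=0$ for each of the $2d$ neighbors $v$. Suppose that $s\ne0$ is $(\varepsilon/2)$-hidden from these statistics, by a soft image $\pi$.

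The mixture $\pi'=(1-\varepsilon/2)\pi+(\varepsilon/2)X$ lies within distance $\varepsilon N$ of $X^s$. Because the score is peaked,
$$\psi_v(\pi')=\frac\varepsilon2\,\psi_v(X)<-(2d+1)\|\psi_v\|.$$
Lemma A.1 gives an $\varepsilon$-occlusion with $\psi_v(Y)<0$ for every $v$. The start is then a strict local maximum, so $s$ is not captured. Now apply Theorem 4.1 with $m=2d$.

**Part (c).** Take $n=\lfloor(q/(2^{d+4}\varepsilon)^2)^{1/d}\rfloor$. For small $\varepsilon$ we have $n\ge2$ and $n^d\ge c_dq/\varepsilon^2$. Lemma 2.4 gives $T:=T_{n^d}>2^d\varepsilon$. It also gives, for the score (4),
$$\frac1NS(t;X^s)\ \longrightarrow\ \text{const}+T\prod_{i=1}^d\big(n-|t_i-s_i|\big)_+.$$
When $|t-s|_\infty\le n/2$, a step toward $s$ raises this limit by at least $T(n/2)^{d-1}$. Any other step lowers it by at least that amount.

The statistic for one step has $\|\psi\|\le2n^{d-1}$. An occlusion therefore changes the normalized difference by at most $2\varepsilon n^{d-1}<T(n/2)^{d-1}$. So w.h.p. the improving steps are exactly the steps toward $s$, and every $s$ with $|s|_\infty\le n/2$ is captured. The gap at the peak is of order $N$, so the score is peaked. ∎

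### Proof of Theorem 5.1

Put $\psi(Y)=S(1;Y)-S(0;Y)$, $U=\{1,\dots,R\}$ and $U'=\{1-R,\dots,0\}$. Monotone range $R$ is equivalent to the following: $\psi$ is positive on all $\varepsilon$-occlusions of $X^u$ for $u\in U$, and negative on all those for $u\in U'$. Every statistic with $\sum_j\psi(j,a)=0$ for all $a$ arises from a score in this way.

Let $P_j$ and $P'_j$ be the normalized histograms of $(X_{j-u})_{u\in U}$ and $(X_{j-u})_{u\in U'}$.

*Existence.* Take $\psi(j,a)=\frac12\operatorname{sign}(P_j(a)-P_j'(a))$, and subtract its average over $j$. By symmetry, that average tends to zero, so $\|\psi\|\le1+o(1)$. By exchangeability, $\psi(X^u)/N$ tends to $\varepsilon^*(R)$ for $u\in U$ and to $-\varepsilon^*(R)$ for $u\in U'$. An occlusion with $\varepsilon<\varepsilon^*(R)$ preserves these signs.

*Non-existence.* For $u\in U$, define a soft image $\pi^u$ as follows. At pixel $j$, with $a=X_{j-u}$, remove mass $\frac12(1-P'_j(a)/P_j(a))_+$ from $a$. Redistribute it in proportion to $(P'_j-P_j)_+$. For $u\in U'$, do the same with $P_j$ and $P'_j$ exchanged.

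Averaged over either $U$ or $U'$, the distribution at pixel $j$ is $(P_j+P'_j)/2$. Hence every statistic satisfies
$$\sum_{u\in U}\psi(\pi^u)=\sum_{u\in U'}\psi(\pi^u).\tag{10}$$
By exchangeability, the distance of each $\pi^u$ from $X^u$, divided by $N$, tends to
$$\tfrac12\,\mathbb E\sum_a(P(a)-P'(a))_+=\varepsilon^*(R).$$
If $\varepsilon>\varepsilon^*(R)$, then w.h.p. all these distances are at most $\lfloor\varepsilon N\rfloor$.

A single statistic attains its extremes over soft images within this integer distance at actual images, obtained by changing the most influential pixels. Monotone range $R$ would therefore make the left side of (10) positive and the right side negative. ∎

### Proof of Theorem 5.2

*Lower bound.* Suppose an algorithm uses at most $m<M$ statistics. Answer each query $\psi$ with $\psi(p)$. This determines the statistics it asks for and the shift it returns.

If $M-1>Cmq/\varepsilon^2$, Theorem 4.1(b) gives two shifts hidden from these statistics. By Lemma A.1, each has an $\varepsilon$-occlusion whose statistics are within $(m+1)\|\psi\|\le\tau N\|\psi\|$ of the answers given. The algorithm is wrong on one of them.

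*Upper bound.* Let $G\subseteq B$ be nonempty, with $|G|\le V_0:=\lfloor q/(40\varepsilon)^2\rfloor$. Let $\psi_G(j,a)$ indicate that $a$ occurs more than $|G|/q$ times among $(X_{j-u})_{u\in G}$. By Lemma 2.4,
$$\frac{\psi_G(X^s)-\psi_G(p)}N\ \longrightarrow\ T_{|G|}\,\mathbf 1\{s\in G\},\qquad T_{|G|}\ge5\varepsilon.$$
Occlusion and measurement error together change this quantity by at most $2\varepsilon$. So w.h.p. one query decides whether $s\in G$, for all such $G$.

Partition $B$ into $\lceil M/V_0\rceil$ such sets, find the one containing $s$, and then bisect it. ∎
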